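# Continuous-Action Reinforcement Learning without a State Floor: Adaptive Batches and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haußmann, Çelikok and Kandemir (2026) prove that fitted Q-iteration with $d$-dimensional actions has loss $N^{-1/(d+2)}$, up to logarithms, after $N$ transitions in $O(\log N)$ batches. Besides conditions on the value class and bounded transition densities, they assume a floor on the density of the data in both state and action. A learner can enforce the action floor, but in general not the state floor. We drop the state floor, keep the other conditions, and let the learner collect $K$ batches of episodes from the initial distribution. The minimax loss is then
$$\exp\Bigl(-\Theta\Bigl(\min\Bigl\{K^{1/4}\sqrt{\tfrac{\log N\,\log\log N}{d}},\ \tfrac{\log N}{d}\Bigr\}\Bigr)\Bigr),$$
with absolute constants for large $N$. Hence no learner has a polynomial rate with $O(\log N)$ batches, however it explores. A polynomial rate requires order $(\log N/\log\log N)^2$ batches, and that many suffice.

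## 1 Introduction

Fitted Q-iteration (FQI) alternates between collecting a batch of transitions and regressing Bellman targets on it. Haußmann, Çelikok and Kandemir (2026), henceforth HÇK, analyze it for continuous actions and adaptively chosen batches. For Bellman-complete classes with polylogarithmic entropy and Lipschitz residuals, they obtain the optimal exponent $1/(d+2)$ from two coverage conditions. The transition densities must be bounded above, and the density of the data must be bounded below.

Exploration noise gives the lower bound in the action. For the state, HÇK use restarts from a distribution that covers the state space, or a minorization of the dynamics. One might hope that adaptivity can replace these. The transition densities are bounded, the discount is fixed, and FQI may change its behavior about $\log N$ times. With finitely many actions, even one batch gives a polynomial rate: importance sampling over $c\log N$ uniformly random steps evaluates all greedy policies of a cover of the class (Kearns et al., 1999).

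We show that this fails with continuous actions, and we determine how much adaptivity is needed instead.

**Two Sources of Difficulty.** *Locks.* Suppose that $t$ consecutive actions must fall into unknown cubes of side $\sigma$. A guess succeeds with probability $\sigma^{dt}$, while smoothness in the action shrinks the hidden reward only once, by a power of $\sigma$. So a reward behind $m$ such sequences can matter and still take $m$ batches to find.

*Gates.* Finding these rewards changes the best actions at earlier states. In our construction, playing the new best actions diverts the process to a new part of the state space. The diversion leaves the value unchanged under every function in the class, so no Bellman backup points to it. Yet a nearly optimal policy cannot avoid it, and acting well in the new part requires opening new locks. With $m$ gates, the learner needs about $m^2$ batches.

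*Table 1: Minimax loss after $N$ transitions, for fixed dimension and discount.*

| Data | Batches $K$ | Loss |
|---|---|---|
| floor in state and action (HÇK) | order $\log N$ | $N^{-1/(d+2)}$, up to logarithms |
| episodes from the initial distribution | $1$ | $\exp(-\Theta((\log N\log\log N)^{1/2}))$ |
| episodes from the initial distribution | order $\log N$ | $\exp(-\Theta((\log N)^{3/4}(\log\log N)^{1/2}))$ |
| episodes from the initial distribution | order $(\log N/\log\log N)^2$ or more | $N^{-\Theta(1)}$ |

**Theorem 1 (Informal).** *Keep the conditions of HÇK on the class and the transitions, and let the data be $K$ batches of episodes from the initial distribution. Then $\log(1/\text{minimax loss})$ is of order $K^{1/4}\sqrt{\log N\log\log N/d}$, until it saturates at order $(\log N)/d$.*

**Contributions.** *(i)* We prove the lower bound for all learners and all randomized, history-dependent behavior rules (Proposition 3). It holds for every discount and every density bound $D>1$, with noiseless rewards and a class that is smooth in the action. *(ii)* We give a learner that matches it up to an absolute constant in the exponent, for every $K$ (Propositions 6 and 7). Together these give Theorem 8.

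**Related Work.** *Few batches.* The closest lower bound is that of Huang et al. (2022). In linear MDPs with horizon $H$, they show that $\widetilde\Omega(H)$ deployments of arbitrary policies are needed. About $H$ also suffice in linear and tabular models (Huang et al., 2022; Zhang et al., 2022; Qiao and Wang, 2023). Our locks use their mechanism, in which each batch advances a few layers. Locks alone lead to $K^{1/2}$ in place of $K^{1/4}$, which does not exclude a polynomial rate with $\log N$ batches. For discounted problems under linear realizability, Johnson et al. (2024) prove a lower bound that is doubly logarithmic in the feature dimension.

*Bounded transition densities.* With finite actions, this condition implies the coverability under which fully adaptive learners are sample-efficient (Xie et al., 2023). Xie and Jiang (2021) use it, with covering data, to compare value functions in pairs. Li (2026) keeps the restarts, replaces the value class by a realizable policy class, and finds the horizon dependence $\exp(\Theta(\sqrt H))$. We keep the value class and remove the restarts.

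## 2 Setting

We use the model of HÇK with $A=[0,1]^d$. The $\ell_\infty$ norm is $\|\cdot\|$ and the Euclidean norm is $|\cdot|$. The state space $S$ is Borel, the mean reward $r$ is upper semicontinuous (USC), and the transition kernel $P$ is weakly continuous. The observed reward lies in $[-1,1]$ and is drawn, with the next state, from a fixed kernel.

Write $V_f=\max_af(\cdot,a)$ and $T^*f=r+\gamma PV_f$. Let $Q^*$ be the fixed point of $T^*$ and $V^*=V_{Q^*}$. Policies are kernels from $S$ to $A$, and $P_\pi h(s)$ is the mean of $h$ at the next state when $\pi$ acts at $s$. For the initial distribution $\rho$, the loss of $\pi$ satisfies the performance difference identity
$$\|V^*-V^\pi\|_{1,\rho}=\mathbb E_\pi\sum_{t\ge0}\gamma^t\bigl(V^*(S_t)-Q^*(S_t,A_t)\bigr).\tag{1}$$

Fix $\gamma\in(0,1)$, $d\ge1$, $L>0$ and $D>1$, and put
$$\delta=1-\gamma,\qquad B=1/\delta,\qquad \ell=\log N.$$
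"Large $N$" means $N\ge N_0(\gamma,d,L,D)$. All asymptotic statements are uniform in $K$.

**Assumption 1 (Bounded transition densities).** For some probability measure $\lambda$ on $S$, we have $\rho\le D\lambda$ and $P(\cdot\mid s,a)\le D\lambda$ for all $(s,a)$.

**Assumption 2 (Function class).** The class $\mathcal F$ consists of USC functions bounded by $B$, and $T^*\mathcal F\subseteq\mathcal F$. Every residual $f-T^*f'$ with $f,f'\in\mathcal F$ is $L$-Lipschitz in the action. There is a $(B/N)$-cover $\mathcal G\subseteq\mathcal F$ in the supremum norm with $\log|\mathcal G|\le\ell^3$.

If the data also have a density floor with respect to $\lambda\otimes\mathrm{Leb}$, part (b) of the corollary "Rates" of HÇK gives the first row of Table 1. We replace that floor by the following protocol.

**Definition 2 ($K$-batch learner).** The learner knows $S$, $\mathcal F$ and the constants. Before each of at most $K$ batches, it uses the earlier data and its internal randomness to fix a list of behavior rules, one per episode. Each episode starts from $\rho$. Its rule chooses the actions and a positive stopping time from the past of that episode. The episodes of a batch are conditionally independent. After at most $N$ transitions in total, the learner outputs a policy $\widehat\pi$.

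This includes FQI on episodes from $\rho$, with any behavior rule that is updated between rounds. The sampling assumption of HÇK also permits updates within a round. Here an update based on other episodes counts as a new batch.

The minimax loss is
$$\mathfrak R(N,K)=\sup_{S,\mathcal F}\ \inf_{\text{learner}}\ \sup_{\text{MDP}}\ \mathbb E\|V^*-V^{\widehat\pi}\|_{1,\rho},$$
where the inner supremum is over the MDPs on $S$ that satisfy Assumptions 1 and 2 with the class $\mathcal F$.

## 3 Gates, locks and the lower bound

### 3.1 The hard family

Fix integers $m,t,M\ge1$ and $q\ge2$, a number $p\in(0,\frac12]$, and let $n=mt$. Let $\mathcal V$ be the set of centers of the $q^d$ cubes of side $1/q$ that tile $A$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$. For $v\in\mathcal V$ put $\varphi_v(a)=\prod_{c=1}^d\chi(q(a_c-v_c))$. At each action, at most one $\varphi_v$ is positive.

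For $\theta\in\mathcal V$ define the nonnegative numbers $g_0(\theta)=d-|\theta|^2$ and $g_c(\theta)=2\theta_c$ for $c\in[d]$. With the convention $a_0=1$,
$$\sum_{c=0}^da_cg_c(\theta)-|a|^2-d=-|a-\theta|^2.\tag{2}$$
Let $\eta=c_0q^{-2}$ for a small $c_0=c_0(d,L)>0$, and let $w=\eta(\gamma p)^{n+1}/(d+1)$.

An MDP of the family is specified by points $\theta_{i,j},v_{i,l}\in\mathcal V$ and tables $\beta_{i,j}:[M]\to\{0,1\}$, for $i\in[m]$, $j\in[t]$ and $l\in[n]$. We call $i$ the *stage*. There is an absorbing state $\bot$ with reward zero. All probability not assigned below goes to $\bot$.

*Lock states* are the tuples $\mathsf L(i,j,l,c)$ with $l\in[n+1]$ and $c\in\{0,\dots,d\}$.

- For $l\le n$, the reward is zero. Action $a$ leads to $\mathsf L(i,j,l+1,c)$ with probability $p\,\varphi_{v_{i,l}}(a)$.
- For $l=n+1$, the reward is $\eta\,g_c(\theta_{i,j})$.

*Gate states* are grouped into positions $(i,j)$, and each has a hidden bit $h$. Position $(i,1)$ is a single state, with $h=1$. For $j\ge2$, position $(i,j)$ consists of the states $\mathsf G(i,j,z,y)$ with $z\in[M]$ and $y\in\{0,1\}$, and $h=y\oplus\beta_{i,j}(z)$. At a state of position $(i,j)$ with bit $h$, action $a$ acts as follows.

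- The reward is $-w(|a|^2+d)$.
- For each $c\in\{0,\dots,d\}$, the process enters $\mathsf L(i,j,1,c)$ with probability $pa_c/(d+1)$.
- With probability $p$ it *advances*, and draws a bit $h'$ with mean $h\,\varphi_{\theta_{i,j}}(a)$. If $j<t$, it moves to a uniformly random state of position $(i,j+1)$ with bit $h'$. If $j=t$, it moves to position $(i+1,1)$ when $h'=1$ and $i<m$, and to $\bot$ otherwise.

The distribution $\rho$ puts mass $p$ on position $(1,1)$ and the rest on $\bot$.

The class $\mathcal F$ consists of the functions that vanish at $\bot$ and have the form
$$f(s,a)=\begin{cases}-w\,|a-\theta'_{i,j}|^2,& s\text{ in position }(i,j),\\ \eta(\gamma p)^{n+1-l}\,g_c(\theta'_{i,j,l})\,\varphi_{v'_{i,l}}(a),& s=\mathsf L(i,j,l,c),\ l\le n,\\ \eta\,g_c(\theta'_{i,j,n+1}),& s=\mathsf L(i,j,n+1,c),\end{cases}\tag{3}$$
where all primed parameters range freely over $\mathcal V$.

### 3.2 The lower bound

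**Proposition 3 (Hard family).** *For a small enough $c_0(d,L)$, the following holds.*

*(i) The class $\mathcal F$ is Bellman complete for every MDP of the family, and $\log|\mathcal F|\le4n^2d\log q$. Rewards and members of $\mathcal F$ are bounded by $1$. The first and second partial derivatives of members of $\mathcal F$ in the action are bounded by $L/(2d^2)$.*

*(ii) Assumption 1 holds with the constant $1+3(d+1)n^2p$ and one $\lambda$ for the whole family.*

*(iii) Suppose that $K<m(m+1)$, $q^{dt}\ge16KN$ and $M\ge8n(KN)^2$. Then every $K$-batch learner satisfies, on some MDP of the family,*
$$\mathbb E\|V^*-V^{\widehat\pi}\|_{1,\rho}\ge\frac{c_0}{64(d+1)}\,q^{-4}(\gamma p)^{2n+1}.$$

*Idea of proof.* Every $V_f$ vanishes at $\bot$ and at all gate states. So completeness does not force the class to reveal the hidden bit, and the tables hide it from the data. Until it passes gate $i$, the learner sees the points $\theta_{i,j}$ only at the ends of the locks of stage $i$, and these take $m$ batches to open. A policy with small loss must play near every $\theta_{i,j}$, so it is carried to the last stage. Appendix A gives the proof.

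## 4 Exploration, policy learning and rates

Define
$$\psi=\psi(N,K)=\min\Bigl\{K^{1/4}\sqrt{\ell\log\ell/d},\ \ell/d\Bigr\}.$$
The learner runs $I$ phases of $I$ batches, and each batch explores $b$ further steps. Its parameters are
$$x=\frac{\psi}{200},\quad\varepsilon=e^{-x},\quad I=\Bigl\lfloor\min\Bigl\{\sqrt K,\frac{\ell}{d\log\ell}\Bigr\}\Bigr\rfloor,\quad b=\Bigl\lceil\frac{5x}{I\log\ell}\Bigr\rceil,\quad J=Ib,\quad\xi=\frac{\delta\varepsilon}4 .$$
For large $N$ we have $\psi^2\le2I\ell\log\ell/d$, and therefore
$$\ell^{1/3}\le\frac{5x}{\log\ell}\le J\le\frac{2\ell}{\log\ell},\qquad \varepsilon\ge N^{-1/200},\qquad bdx\le dx+\frac{5dx^2}{I\log\ell}\le\frac{\ell}{100}.\tag{4}$$

### 4.1 Reduction to finitely many actions

Tile $A$ by $\Lambda=q^d$ closed cubes of side $1/q$, where now $q=\lfloor\varepsilon^{-2}\rfloor$. By (4), $\Lambda^b\le N^{1/50}$. Fix $f_0\in\mathcal F$. In each cube choose a maximizer of $f_0(s,\cdot)$ that is Borel in $s$, which is possible for a USC function on a compact set (Bertsekas and Shreve, 1978, Proposition 7.33).

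In this section and in Appendix B, the learner uses only these $\Lambda$ actions, which we identify with $[\Lambda]$. Let $W_f(s)=\max_{a\in[\Lambda]}f(s,a)$.

For $f\in\mathcal F$, the function $f-f_0$ is a difference of two residuals, so it is $2L$-Lipschitz in the action. Hence $0\le V_f-W_f\le2L/q$. Since $Q^*=\lim_k(T^*)^kf_0$, some $f^\circ\in\mathcal G$ is within $B/N$ of $Q^*$. For large $N$ we have $2B/N+2L/q\le\xi$, so on $S\times[\Lambda]$,
$$|f^\circ-r-\gamma PW_{f^\circ}|\le\xi,\qquad V^*-Q^*\le W_{f^\circ}-f^\circ+\xi.\tag{5}$$

### 4.2 Estimating the optimal value

Following an error through one uniformly random action can cost a factor $\Lambda$. The next lemma gives an action distribution for which the cost is $D$.

**Lemma 4 (One-step design).** *Let $(\alpha_i,\pi_i,h_i)$ be finitely many triples, with $\alpha_i,h_i\ge0$ bounded Borel functions on $S$ and $\pi_i$ deterministic policies. Given a probability vector $w$, let $\omega^w$ be the policy that, at $s$, draws $i$ with probability proportional to $w_i\alpha_i(s)^2$ and plays $\pi_i(s)$. If all these weights vanish, it plays a fixed action. Then, pointwise,*
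$$\sum_iw_i\bigl[D\,P_{\omega^w}(h_i^2)-2\alpha_iP_{\pi_i}h_i+\alpha_i^2\bigr]\ge0.$$

*Proof.* Fix $s$ and put $Z=\sum_iw_i\alpha_i(s)^2$ and $\phi=\sum_iw_ih_i^2$. The case $Z=0$ is immediate. Otherwise let $p_i\le D$ be the $\lambda$-density of $P(\cdot\mid s,\pi_i(s))$. Under $\omega^w$ the next state has density $\bar p=\sum_iw_i\alpha_i^2p_i/Z$. The Cauchy–Schwarz and Jensen inequalities give
$$\sum_iw_i\alpha_i\int p_ih_i\,d\lambda\le\int\Bigl(\sum_iw_i\alpha_i^2p_i^2\Bigr)^{1/2}\phi^{1/2}\,d\lambda\le\Bigl(DZ\int\bar p\,\phi\,d\lambda\Bigr)^{1/2}\le\frac{Z+DP_{\omega^w}\phi}2.\qquad\blacksquare$$

Discounting raises an error threshold from $\varepsilon$ to a constant in order $x/\delta$ steps. Bounded densities reduce this to order $x/\log\ell$, because most level sets of the error have small $\lambda$-measure. Let $\varrho=\ell^{1/4}$ and
$$\Theta=\{\varepsilon\varrho^k(1+\delta/2)^{k'}:k,k'\in\{0,\dots,J\}\}.$$

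**Lemma 5 (Short effective horizon).** *For large $N$ and every Borel $u:S\to[0,2B]$, there are $\varepsilon=\vartheta_0<\dots<\vartheta_J$ in $\Theta$ such that $\vartheta_J\ge2B$ and, for all policies $\pi$ and all $j<J$,*
$$\gamma P_\pi u+2\xi-\vartheta_j\le2P_\pi(u-\vartheta_{j+1})_+ .$$

For $f,g\in\mathcal G$ write $u_{f,g}(s)=\max_{a\in[\Lambda]}|f-g|(s,a)$.

**Proposition 6 (Value estimation).** *Let $N$ be large, and let $\nu$ be the law of the state at which a known behavior rule stops, after at most $\ell^2$ transitions. There is a procedure with $I$ batches and at most $N/\ell$ transitions that returns $\widehat f\in\mathcal G$ such that, with probability at least $1-N^{-2}$,*
$$\nu\bigl(u_{\widehat f,f^\circ}>2\varepsilon\bigr)\le N^{-1/10}.$$

### 4.3 From values to a policy

The greedy policy of $\widehat f$ may leave the region where $\widehat f$ is accurate. We therefore repeat the estimation along the policies found so far, and change an action only when it is clearly bad.

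Let $H=\lceil\ell/\delta\rceil$, and let $\pi_0$ always play action $1$. In phase $i=1,\dots,I$, do the following.

1. For $0\le l\le b$, let $\mu_{i,l}$ be the law of the state reached from $\rho$ by following $\pi_{i-1}$ for a uniformly random number of steps in $\{0,\dots,H-1\}$ and then taking $l$ uniformly random actions.
2. Apply Proposition 6 to the uniform mixture of all $\mu_{i',l}$ with $i'\le i$. Call the result $f_i$.
3. Set $\pi_i(s)=\pi_{i-1}(s)$ if $W_{f_i}(s)-f_i(s,\pi_{i-1}(s))\le8i\varepsilon$. Otherwise let $\pi_i(s)$ be the first maximizer of $f_i(s,\cdot)$ in $[\Lambda]$.

The output is $\pi_I$. This uses $I^2\le K$ batches and at most $N$ transitions.

**Proposition 7 (Policy learning).** *Under Assumptions 1 and 2, for large $N$ and every $K\ge1$,*
$$\mathbb E\|V^*-V^{\pi_I}\|_{1,\rho}\le e^{-\psi/400}.$$

*Idea of proof.* Step 3 never again changes the policy at states that the data have covered. Before the final policy reaches an uncovered state, it must then visit $J=Ib$ disjoint sets in a fixed order. Their $\lambda$-measures sum to at most one, so this has discounted probability at most $(D/(\delta J))^J$. Appendix B proves Lemma 5 and Propositions 6 and 7.

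### 4.4 Minimax rates

**Theorem 8 (Minimax loss without a state floor).** *For all $\gamma\in(0,1)$, $d\ge1$, $L>0$ and $D>1$, there is $N_0$ such that, for all $N\ge N_0$ and $K\ge1$,*
$$e^{-50\,\psi(N,K)}\le\mathfrak R(N,K)\le e^{-\psi(N,K)/400}.$$

*Proof.* The upper bound is Proposition 7.

For the lower bound, first let $\sqrt K\le\ell/(d\log\ell)$. Apply Proposition 3 with
$$m=\lceil\sqrt K\rceil,\qquad t=\Bigl\lceil\sqrt{\frac{\ell}{dm\log\ell}}\Bigr\rceil,\qquad q=\lceil e^{2\ell/(dt)}\rceil,\qquad p=\ell^{-3},\qquad M=8n(KN)^2.$$
Then $K<m(m+1)$ and $q^{dt}\ge N^2\ge16KN$. Since $m\le2\sqrt K$, the square root defining $t$ is at least $1/\sqrt2$, so rounding at most doubles it. Hence
$$n\log\ell\le2\sqrt{m\ell\log\ell/d}\le3\psi,\qquad\log q\le1+2\sqrt{m\ell\log\ell/d}\le1+3\psi .$$
In particular $n\le3\ell/\log\ell$ and $d\log q\le d+3\ell$. For large $N$ this gives $\log|\mathcal F|\le\ell^3$ and $1+3(d+1)n^2p\le D$, so both assumptions hold. Also $\log(1/(\gamma p))\le4\log\ell$. The negative logarithm of the bound in Proposition 3(iii) is therefore at most
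$$O(1)+12\psi+3n\cdot4\log\ell\le48\psi+O(1)\le50\psi.$$

For larger $K$ we have $\psi=\ell/d$, and we use part (a) of the theorem "Minimax lower bounds" of HÇK, with Lipschitz constant $L/2$. It gives one-state MDPs on which every learner with $N$ transitions has worst-case expected loss at least $c(d,L)N^{-1/(d+2)}$. They come with a Bellman-complete class of $O(N)$ functions, bounded by $B$, with $L$-Lipschitz residuals. So both assumptions hold, and the loss exceeds $e^{-\psi}=N^{-1/d}$ for large $N$. $\blacksquare$

Substituting into $\psi$ gives Table 1 and the following statement.

**Corollary 9 (Batches needed for a polynomial rate).** *A sequence $K_N$ satisfies $\mathfrak R(N,K_N)\le N^{-c}$ for some $c>0$ and all large $N$ if and only if*
$$\liminf_{N\to\infty}K_N\Bigl(\frac{\log\log N}{\log N}\Bigr)^2>0 .$$

## 5 Discussion

**New and Borrowed Ideas.** Locks that open a few layers per batch come from the deployment lower bounds cited above. Hiding a latent variable among many rarely repeated states follows Foster et al. (2022). Lemma 4 is a decoupling inequality of the kind used for Thompson sampling (Russo and Van Roy, 2016), and optimized covering policies appear in Amortila et al. (2024). Our pairwise tests are in the spirit of Xie and Jiang (2021). Collecting data along successive policies follows Ross et al. (2011).

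The new parts are the gates, which make Bellman completeness compatible with forced and invisible diversions, and the two counting arguments behind Lemma 5 and Proposition 7. They produce the same fourth root of $K$ and the same factor $\log\log N$ in both bounds.

Proposition 6 with $\nu=\rho$ also separates values from policies. Order $\log N/\log\log N$ batches estimate $V^*$ in $L^1(\rho)$ at a polynomial rate, while a policy needs the square of that number.

**Remaining Problems.** *Constants.* Theorem 8 determines the logarithm of the loss up to an absolute factor, and $N_0$ is large. We do not know whether order $(\log N/\log\log N)^2$ batches recover the exact exponent $1/(d+2)$. *Computation.* Our learner enumerates pairs from a cover. It is open whether least-squares FQI with a tractable behavior rule attains the same rates.

## AI Disclosure

Claude (Anthropic) formulated the problem, found the proofs and wrote this text.

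## References

- P. Amortila, D. J. Foster and A. Krishnamurthy. Scalable online exploration via coverability. *ICML*, 2024.
- D. P. Bertsekas and S. E. Shreve. *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press, 1978.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- D. J. Foster, A. Krishnamurthy, D. Simchi-Levi and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.
- M. Haußmann, M. M. Çelikok and M. Kandemir. Fitted Q-iteration with continuous actions and adaptive data: Smoothed coverage and minimax rates. arXiv:2605.05791, 2026.
- J. Huang, J. Chen, L. Zhao, T. Qin, N. Jiang and T.-Y. Liu. Towards deployment-efficient reinforcement learning: Lower bound and optimality. *ICLR*, 2022.
- E. Johnson, C. Pike-Burke and P. Rebeschini. Sample-efficiency in multi-batch reinforcement learning: The need for dimension-dependent adaptivity. *ICLR*, 2024.
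- M. Kearns, Y. Mansour and A. Y. Ng. Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*, 1999.
- G. Li. The sample complexity of policy learning with mu-resets. arXiv:2608.07772, 2026.
- D. Qiao and Y.-X. Wang. Near-optimal deployment efficiency in reward-free reinforcement learning with linear function approximation. *ICLR*, 2023.
- S. Ross, G. Gordon and J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*, 2011.
- D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
- T. Xie, D. J. Foster, Y. Bai, N. Jiang and S. M. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.
- T. Xie and N. Jiang. Batch value-function approximation with only realizability. *ICML*, 2021.
- Z. Zhang, Y. Jiang, Y. Zhou and X. Ji. Near-optimal regret bounds for multi-batch reinforcement learning. *NeurIPS*, 2022.

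# Appendix

## A Proofs for Section 3

**Proof of Proposition 3(i).** The state space is finite, and rewards and transitions are continuous in the action. For $f$ as in (3), $V_f$ vanishes at $\bot$ and at every gate state, and
$$V_f(\mathsf L(i,j,l,c))=\eta(\gamma p)^{n+1-l}g_c(\theta'_{i,j,l}).$$
At a gate state, advancing contributes nothing to the backup, whatever the hidden bit. By (2),
$$T^*f(s,a)=-w(|a|^2+d)+w\sum_{c=0}^da_cg_c(\theta'_{i,j,1})=-w|a-\theta'_{i,j,1}|^2 .$$
At lock states, $T^*f$ has the form (3) with $v_{i,l}$ in place of $v'_{i,l}$, with $\theta'_{i,j,l+1}$ in place of $\theta'_{i,j,l}$ for $l\le n$, and with $\theta_{i,j}$ in place of $\theta'_{i,j,n+1}$. So $T^*f\in\mathcal F$. The member with the true parameters is a fixed point, and hence equals $Q^*$.

There are $n+n(n+1)+mn\le4n^2$ parameters, each with $q^d$ values. The derivatives of $\varphi_v$ of order at most two are $O(q^2)$, and $w\le\eta=c_0q^{-2}$. So a small $c_0(d,L)$ gives the remaining bounds.

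**Proof of (ii).** Give mass $1$ to $\bot$, mass $p$ to each lock state and each position $(i,1)$, and mass $p/M$ to each other gate state. This measure dominates $\rho$ and every $P(\cdot\mid s,a)$. Its total mass is at most
$$1+pn(n+1)(d+1)+2pn\le1+3(d+1)n^2p.$$
Normalize it to obtain $\lambda$.

**Proof of (iii).** Draw all $\theta_{i,j}$, $v_{i,l}$ and table entries independently and uniformly. We bound the average loss, and we allow the learner $N$ episodes of any length in each batch.

*Step 1 (the loss is controlled by one action).* Number the $n$ gate positions lexicographically, and write $\theta_k$ for the point of position $k$. Let $\kappa_k$ be the probability that $\widehat\pi$ plays an action with $\|a-\theta_k\|\le1/(4q)$ at a uniformly random state of position $k$ with bit $1$. Such an action keeps the bit equal to $1$ if the process advances. Any other action has gap $V^*-Q^*\ge w/(16q^2)$.

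With probability $p^k\prod_{k'<k}\kappa_{k'}$, the process reaches position $k$ at time $k-1$ by such actions, and its state is then uniform among those with bit $1$. So (1) gives
$$\|V^*-V^{\widehat\pi}\|_{1,\rho}\ge\frac{w(\gamma p)^n}{16q^2}\sum_{k=1}^n(1-\kappa_k)\prod_{k'<k}\kappa_{k'}\ge\frac{w(\gamma p)^n}{16q^2}(1-\kappa_*),\tag{6}$$
where $\kappa_*$ belongs to position $(m,1)$ and the sum telescopes to $1-\prod_k\kappa_k$. Since position $(m,1)$ is a single state, $\kappa_*$ depends only on $\widehat\pi$ and $\theta_{m,1}$. It remains to show that $\mathbb E\kappa_*\le3/4$.

*Step 2 (removing the tables).* For each of the $KN$ episodes and each position with $j\ge2$, draw in advance the label $z$ that will be used if the episode gets there. An episode visits each position at most once. With probability at least $1-n(KN)^2/M\ge7/8$, no two episodes have the same label at the same position.

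Given such labels, the corresponding table entries are independent fair bits, independent of all other randomness, and each is used at most once. So every observed $y=h\oplus\beta_{i,j}(z)$ is a fair coin independent of $h$ and of the past.

Define the *ideal experiment* by drawing each $y$ as an independent coin and keeping $h$ as an unobserved variable. The joint laws of $(\theta,v,\widehat\pi)$ in the real and ideal experiments differ by at most $1/8$ in total variation.

Realize the ideal experiment as a function of $(\theta,v)$ and independent *noise*. The noise consists of the learner's randomness, the labels, the coins, and uniform variables for the initial states and transitions. Use separate variables for the choice among entering a lock, advancing and stopping, and for the draw of $h'$.

*Step 3 (one key per batch).* Divide stage $i$ into $m+1$ blocks. The first $m$ are the consecutive groups of $t$ lock steps, and the *key* of such a block is its list of $t$ points $v_{i,l}$. The last block is the gate, with key $(\theta_{i,1},\dots,\theta_{i,t})$. Number all $m(m+1)$ blocks stage by stage in this order. Their keys are independent and uniform on $\mathcal V^t$.

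An episode *passes* a lock block if it makes the block's last transition to a lock state. It passes a gate if it advances from the last position with $h'=1$. In either case, each of its $t$ actions in the block must *match* the corresponding key entry $v$, meaning that $\varphi_v(a)>0$.

The *truncated experiment* uses the same keys and noise, with one change: in batch $k$, an episode that would pass a block numbered $k$ or higher is sent to $\bot$.

We claim that, in this experiment, the data of batches $1,\dots,k$ are a function of the noise and keys $1,\dots,k$. By induction, the behavior rules of batch $k$ depend only on the noise and keys below $k$. Let $i$ be the stage of block $k$.

- No episode of batch $k$ reaches a later stage, or a lock block numbered above $k$.
- Inside gate $i$, the gate key affects only the unobserved bit, because both outcomes of the last advance lead to $\bot$.
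- The only other effect of this key is on the rewards at the ends of the locks of stage $i$. These are reachable only if block $k$ is gate $i$ itself.

This proves the claim. Since $K<m(m+1)$, the truncated output is independent of $\theta_{m,1}$. The balls of radius $1/(4q)$ around the points of $\mathcal V$ are disjoint, so $\mathbb E\kappa_*\le q^{-d}\le1/2$ in the truncated experiment.

*Step 4 (truncation is rarely used).* The ideal and truncated experiments agree unless some episode of the truncated experiment is redirected. In batch $k$ this can happen only at block $k$ or at the gate of its stage.

Fix an episode and one of these blocks. Condition on the noise and on all other keys. By Step 3 the behavior rule is now fixed. The episode enters the block at most once, and its $j$-th action there depends on the block's key only through the first $j-1$ entries. For a gate it does not depend on the key at all, since the locks of a stage are entered only after leaving its gate.

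By induction on $j$, at most one of the $q^{dt}$ keys is matched in all $t$ steps. So some episode is redirected with probability at most $2KNq^{-dt}\le1/8$.

Steps 2–4 give $\mathbb E\kappa_*\le\frac12+\frac18+\frac18$ in the real experiment. Insert this and the value of $w$ into (6). $\blacksquare$

## B Proofs for Section 4

### B.1 The effective horizon

**Proof of Lemma 5.** Start from $\vartheta_0=\varepsilon$. Given $\vartheta=\vartheta_j$, note that $2\xi\le\delta\vartheta/2$. Call step $j$ *fast* if
$$\lambda(\vartheta<u\le2\varrho\vartheta)\le\frac{\delta}{4\varrho D},$$
and *slow* otherwise.

In a fast step put $\vartheta_{j+1}=\varrho\vartheta$. Pointwise,
$$u\le\vartheta+2\varrho\vartheta\,\mathbf 1\{\vartheta<u\le2\varrho\vartheta\}+2(u-\varrho\vartheta)_+ .$$
Assumption 1 gives $\gamma P_\pi u\le(1-\delta)\vartheta+\delta\vartheta/2+2P_\pi(u-\vartheta_{j+1})_+$, which is the required inequality.

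In a slow step put $\vartheta_{j+1}=(1+\delta/2)\vartheta$. Then $\gamma\vartheta_{j+1}\le(1-\delta/2)\vartheta$, and the inequality follows from $u\le\vartheta_{j+1}+(u-\vartheta_{j+1})_+$.

For large $N$, consecutive thresholds have ratio at least $1+\delta/2$. So any number lies in at most $1+\log(2\varrho)/\log(1+\delta/2)$ of the intervals $(\vartheta_j,2\varrho\vartheta_j]$. Summing the measures of the corresponding level sets shows that there are $O(\varrho\log\varrho)$ slow steps. By (4) this is $o(J)$, so at least $0.9J$ steps are fast. Therefore
$$\vartheta_J\ge\varepsilon\,\ell^{\,0.225J}\ge e^{-x+1.125x}\ge2B .\qquad\blacksquare$$

### B.2 Value estimation

**Proof of Proposition 6.** Let $\pi_{f,g}(s)$ be the first action that attains $u_{f,g}(s)$, and let $\varsigma_{f,g}(s)$ be the sign of $f-g$ there. Exchanging $f$ and $g$ preserves $u_{f,g}$ and $\pi_{f,g}$ and reverses the sign. For $i=(f,g,\vartheta,\vartheta')\in\mathcal I=\mathcal G^2\times\Theta^2$ put
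$$\alpha_i=(u_{f,g}-\vartheta)_+,\qquad\pi_i=\pi_{f,g},\qquad h_i=2(u_{f,g}-\vartheta')_+ .$$
Then $\log|\mathcal I|\le3\ell^3$. Let $\zeta=N^{-1/8}$ and $T=\lceil N^{1/3}\rceil$.

We construct policies $\omega_0,\dots,\omega_{J-1}$ in order. Let $\nu_0=\nu$, and let $\nu_{j+1}$ be the law of the next state when $\omega_j$ acts on $\nu_j$. At layer $j$ we estimate two kinds of quantities:
$$\Gamma_{j,i}(\omega)=\int\bigl[DP_\omega(h_i^2)-2\alpha_iP_{\pi_i}h_i+\alpha_i^2\bigr]\,d\nu_j,$$
$$e_j(f,g,\vartheta)=\mathbb E\Bigl[(u_{f,g}(s)-\vartheta)_+\Bigl(\varsigma_{f,g}(s)\bigl(f(s,a)-R-\gamma W_f(s')\bigr)-\xi\Bigr)\Bigr].$$
In the second, $s\sim\nu_j$, $a=\pi_{f,g}(s)$, and $(R,s')$ is drawn from the MDP.

*Step 1 (estimation).* Batch $k\in[I]$ serves the layers $j=(k-1)b,\dots,kb-1$. Each of its episodes draws a state from $\nu$, follows $\omega_0,\dots,\omega_{(k-1)b-1}$, and then takes $b$ uniformly random actions. For each of these layers the batch contains $T+1$ groups of $\lceil\sqrt N\rceil$ episodes. The groups are processed in order, and each is used once. The total number of transitions is at most $J(T+1)\lceil\sqrt N\rceil(\ell^2+J)\le N/\ell$.

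Each quantity above is the mean of $\Lambda\Phi(s,a,R,s')$ for $s\sim\nu_j$ and uniform $a$, with a known function $\Phi$. For $\Gamma_{j,i}(\omega)$, for example,
$$\Phi=D\,\omega(a\mid s)h_i(s')^2+\mathbf 1\{a=\pi_i(s)\}\bigl(\alpha_i(s)^2-2\alpha_i(s)h_i(s')\bigr).$$
All these functions and all the quantities are bounded by a constant $G=G(B,D)$.

Evaluate $\Lambda\Phi$ at layer $j$ of an episode, and multiply by the likelihood ratio $\prod_{j'=(k-1)b}^{j-1}\Lambda\,\omega_{j'}(a_{j'}\mid s_{j'})$. Given the earlier groups, this is an unbiased estimate bounded by $G\Lambda^b\le GN^{1/50}$. Average it over a group and clip to $[-G,G]$.

By Hoeffding's inequality, the error exceeds $\zeta$ with conditional probability at most $2\exp(-N^{1/5}/(2G^2))$. We form at most $J(T+1)|\mathcal I|$ estimates. So, with probability at least $1-N^{-2}$, all have error at most $\zeta$. We work on this event.

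*Step 2 (choosing $\omega_j$).* Run exponential weights over $\mathcal I$ for $T$ iterations. If the current weight vector is $w^\tau$, use a new group to estimate the vector $(\Gamma_{j,i}(\omega^{w^\tau}))_i$, and take the estimate $\widehat\Gamma^\tau$ as the loss vector. For any losses in $[-G,G]$, exponential weights with the standard step size satisfies (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2)
$$\frac1T\sum_\tau\langle w^\tau,\widehat\Gamma^\tau\rangle\le\min_i\frac1T\sum_\tau\widehat\Gamma^\tau_i+G\sqrt{\frac{2\log|\mathcal I|}T}.$$
By Lemma 4 the left side is at least $-\zeta$. The last term is at most $\zeta$ for large $N$. Let $\omega_j=\frac1T\sum_\tau\omega^{w^\tau}$. Since $\Gamma_{j,i}$ is affine, $\Gamma_{j,i}(\omega_j)\ge-3\zeta$ for every $i$, that is,
$$\int\bigl(2\alpha_iP_{\pi_i}h_i-\alpha_i^2\bigr)\,d\nu_j\le D\int h_i^2\,d\nu_{j+1}+3\zeta.\tag{7}$$

*Step 3 (choosing $\widehat f$).* Use the last group of each layer to estimate all $e_j(f,g,\vartheta)$. Return the first $f\in\mathcal G$ whose estimates are at most $\zeta$ for all $j,g,\vartheta$, or a fixed element if there is none. By (5), $e_j(f^\circ,g,\vartheta)\le0$, so $f^\circ$ qualifies. Hence $e_j(\widehat f,f^\circ,\vartheta)\le2\zeta$.

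Add $e_j(f^\circ,\widehat f,\vartheta)\le0$ to this inequality, so that the rewards cancel. Write $u=u_{\widehat f,f^\circ}$ and $\pi=\pi_{\widehat f,f^\circ}$. Since $|W_{\widehat f}-W_{f^\circ}|\le u$, we obtain
$$\int(u-\vartheta)_+\bigl(u-\gamma P_\pi u-2\xi\bigr)\,d\nu_j\le2\zeta\qquad(j<J,\ \vartheta\in\Theta).\tag{8}$$

*Step 4 (recursion).* Take the thresholds of Lemma 5 for $u$, and let $m_j=\int(u-\vartheta_j)_+^2\,d\nu_j$, so that $m_J=0$. With $i=(\widehat f,f^\circ,\vartheta_j,\vartheta_{j+1})$, (8) and Lemma 5 give
$$m_j=\int\alpha_i(u-\vartheta_j)\,d\nu_j\le\int\alpha_iP_\pi h_i\,d\nu_j+2\zeta .$$
Double this inequality, subtract $m_j=\int\alpha_i^2\,d\nu_j$, and apply (7). The result is $m_j\le4Dm_{j+1}+7\zeta$, so $m_0\le7\zeta(4D)^J$.

By (4), $(4D)^J=N^{o(1)}$ and $\varepsilon^{-2}\le N^{1/100}$. Therefore $\nu(u>2\varepsilon)\le m_0/\varepsilon^2\le N^{-1/10}$ for large $N$. $\blacksquare$

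### B.3 Policy learning

**Proof of Proposition 7.** Since $H+b\le\ell^2$, Proposition 6 applies in every phase, conditionally on the earlier phases. All $I$ calls succeed with probability at least $1-1/N$. Fix data for which they do.

*Step 1 (covered states).* Let $\kappa=\varepsilon^2/\Lambda$. By (4), $\kappa^{-(b+1)}\le e^{8bdx}\le N^{8/100}$. Every $\mu_{i,l}$ has a $\lambda$-density. Define
$$X_{i,l}=\Bigl\{\frac{d\mu_{i,l}}{d\lambda}\ge\kappa^{l+1}\Bigr\},\qquad X_i=\bigcup_{l=0}^bX_{i,l},\qquad E=\bigcup_{i\le i'\le I}\bigl(X_i\cap\{u_{f_{i'},f^\circ}>2\varepsilon\}\bigr).$$
Then
$$\lambda\le\kappa^{-(l+1)}\mu_{i,l}\ \text{ on }X_{i,l},\qquad\mu_{i,l}(S\setminus X_{i,l})\le\kappa^{l+1}.\tag{9}$$
In every phase $i'\ge i$, the mixture gives $\mu_{i,l}$ weight at least $1/(I(b+1))$. Hence
$$\lambda(E)\le I^3(b+1)^2N^{8/100-1/10}\le N^{-1/100}\le\varepsilon^2 .$$

*Step 2 (the policy stays fixed on covered states).* By construction, $W_{f_i}(s)-f_i(s,\pi_i(s))\le8i\varepsilon$ at every state. Let $s\in X_i\setminus E$. For $i'>i$ we have $u_{f_{i'},f_i}(s)\le4\varepsilon$, so
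$$W_{f_{i'}}(s)-f_{i'}(s,\pi_i(s))\le8i\varepsilon+8\varepsilon\le8i'\varepsilon .$$
Thus no later phase changes the action at $s$. Using also $u_{f_i,f^\circ}(s)\le2\varepsilon$ and (5), we get
$$\pi_I(s)=\pi_i(s),\qquad V^*(s)-Q^*(s,\pi_I(s))\le(8I+5)\varepsilon\qquad(s\in X_i\setminus E).\tag{10}$$

*Step 3 (regular trajectories).* Let $S_0,S_1,\dots$ be a new trajectory of $\pi_I$ from $\rho$. Each $S_t$ has law at most $D\lambda$. Put $\tau_0=0$, and for $i\in[I]$ let $\tau_i$ be the first time outside $X_i$. Call the trajectory *regular* if the following hold for all $t<H$.

- (a) $S_t\notin E$.
- (b) If $S_t\in X_{i,l}$ with $l<b$, then $S_{t+1}\in X_{i,l+1}$.
- (c) If $0\le i<I$ and $t\le\tau_i$, then $S_t\in X_{i+1,0}$.

Condition (a) fails with probability at most $HD\varepsilon^2$.

For (b), the transition kernel of $\pi_I$ is at most $\Lambda$ times that of a uniformly random action, and the latter maps $\mu_{i,l}$ to $\mu_{i,l+1}$. By (9), a given triple $(t,i,l)$ violates (b) with probability at most
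$$D\kappa^{-(l+1)}\Lambda\,\mu_{i,l+1}(S\setminus X_{i,l+1})\le D\Lambda\kappa=D\varepsilon^2 .$$

If (a) holds, (10) shows that the trajectory takes the actions of $\pi_i$ at all times before $\min\{\tau_i,H\}$. So the probability that (a) holds and (c) fails for a given $i$ is at most
$$\sum_{t<H}\mathbb P_{\pi_i}(S_t\notin X_{i+1,0})=H\mu_{i+1,0}(S\setminus X_{i+1,0})\le H\kappa .$$
Altogether, the trajectory is irregular with probability at most $3HJD\varepsilon^2$.

*Step 4 (leaving $X_I$ requires $J$ disjoint sets).* For $i\in[I]$ and $l\in[b]$ define
$$Y_{i,l}=\Bigl(X_{i,l}\setminus\bigcup_{l'<l}X_{i,l'}\Bigr)\cap\bigcap_{i<i'\le I}X_{i',0}.$$
These $J$ sets are pairwise disjoint. This is clear for a fixed $i$. For $i<i'$, the set $Y_{i,l}$ lies in $X_{i',0}$, and $Y_{i',l'}$ does not meet $X_{i',0}$.

Consider a regular trajectory with $\tau_I<H$. If $\tau_i<H$ and $\tau_i\le\tau_{i-1}$, then (c) puts $S_{\tau_i}$ in $X_{i,0}$, contrary to the definition of $\tau_i$. Downward induction therefore gives $0=\tau_0<\tau_1<\dots<\tau_I$.

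For $1\le l\le b+1$, let $t_{i,l}$ be the first time outside $\bigcup_{l'<l}X_{i,l'}$. Then $t_{i,b+1}=\tau_i$, and (c) gives $t_{i,1}>\tau_{i-1}$. For $l\le b$, condition (b) at time $t_{i,l}-1$ forces $S_{t_{i,l}}\in X_{i,l}$, so $t_{i,l}<t_{i,l+1}$. For $i'>i$ we have $t_{i,l}\le\tau_{i'-1}$, so (c) gives $S_{t_{i,l}}\in X_{i',0}$.

Thus the trajectory visits all the sets $Y_{i,l}$ in lexicographic order, at strictly increasing positive times before $\tau_I$. For any fixed choice of these times, Assumption 1 bounds the probability by $\prod_{i,l}D\lambda(Y_{i,l})$. Moreover $\sum_{0<t_1<\dots<t_J}\gamma^{t_J}=(\gamma/\delta)^J$. Disjointness, the inequality of arithmetic and geometric means, and (4) now give
$$\mathbb E\bigl[\gamma^{\tau_I};\ \text{regular},\ \tau_I<H\bigr]\le\prod_{i,l}\frac{D\lambda(Y_{i,l})}{\delta}\le\Bigl(\frac D{\delta J}\Bigr)^J\le\ell^{-J/4}\le\varepsilon .$$

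*Step 5 (the loss).* On a regular trajectory, (10) bounds every gap before time $\min\{\tau_I,H\}$. All other gaps are at most $2B$, and $\gamma^H\le1/N$. By (1),
$$\|V^*-V^{\pi_I}\|_{1,\rho}\le\frac{(8I+5)\varepsilon}{\delta}+\frac{2B}{\delta}\Bigl(3HJD\varepsilon^2+\frac1N+\varepsilon\Bigr).$$
Failed calls add at most $2B/N$ to the expectation. So the expected loss is $O(\ell^2\varepsilon)$. Since $x/\log\ell\to\infty$ uniformly in $K$, this is at most $\varepsilon^{1/2}=e^{-\psi/400}$ for large $N$. $\blacksquare$
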